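# Sensing Radius versus Decay Rate in Rapid Stabilization of Multilayer Timoshenko Beams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block backstepping gives an $N$-layer Timoshenko beam any decay rate $\omega$, but each actuator reads every layer. We ask how many layers it has to read. We consider identical layers with distinct shear and bending speeds and non-critical tips, static linear feedback that is the same in all interior layers, and decay estimates $Me^{-\omega t}$ uniform in $N$. Let $M=e^{\tau\omega}$, with $\tau$ strictly between the round-trip time of the slower wave and the sum of the two round-trip times. Then the least sensing radius has exact order $\omega/\log\omega$. If the radius is kept fixed, $M$ must be at least doubly exponential in $\omega$, whatever the gains. For layers without rotation or anti-stiffness there is a dichotomy. With free tips, radius zero gives every rate, with least overshoot $\exp\exp((1+o(1))\omega)$. With non-critically damped or anti-damped tips, the best rate at radius $d$ has order $d\log d$, however large the overshoot.

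## 1. Introduction

**Laminates with many layers.** Chen, Vazquez, Qiao and Krstic [1] stabilize an $N$-layer Timoshenko beam at any prescribed rate, using one force and one torque per layer. Their gain kernels are full matrices, so the controller has $N^2$ links between layers. Yet each layer is bonded only to its two neighbours. It is therefore natural to ask whether each actuator can read a fixed number of nearby layers, and what this does to the decay rate.

**Literature: Rapid stabilization of beams and hyperbolic PDEs.** The design in [1] extends the one-layer design [2]. It rests on backstepping for coupled hyperbolic PDEs [3] and PDE–ODE systems [4]; minimum-time versions are in [5,6]. Continuum kernels reduce the cost of computing such laws for large systems [7], without restricting what each actuator measures. Boundary dampers stabilize multilayer sandwich beams [8], but do not assign the rate.

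**Literature: Local feedback in large networks.** Under suitable assumptions, quadratically optimal controllers decay with distance and can be truncated [9,10,11]. Local, spatially invariant feedback is also known to limit the coherence of noisy networks [12,13], and we borrow those structural assumptions. These works concern quadratic performance. We know of no earlier bound on the radius needed for rapid boundary stabilization of coupled PDEs.

**Contribution.** Under the assumptions of Section 2, we obtain three results.

- First, a radius of order $\omega/\log\omega$ suffices for the rate $\omega$, for all $N$. This order is necessary when the transient is shorter than the sum of the two round-trip times.
- Second, at any fixed radius the overshoot is at least doubly exponential in $\omega$. Neither lower bound restricts the gains.
- Third, for layers without rotation or anti-stiffness, we determine when a fixed radius permits rapid stabilization. It does exactly when the tips are free.

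The lower bounds view a rapidly stabilizing law as an absorbing boundary condition. The link between such conditions and rational approximation of square roots is classical [14,15]. Section 6.3 adapts a dimension count from algebraic complexity [16,17].

Section 2 states the problem and Section 3 the controller and main results. Sections 4 and 5 analyze the controller and the closed loop. Section 6 proves the lower bounds, Section 7 treats layers without rotation, and Section 8 concludes.

## 2. Problem Statement

We take the model of [1] with identical layers and interfaces. For $x\in(0,1)$, the displacements $v\in\mathbb R^N$ and rotations $\theta\in\mathbb R^N$ satisfy

$$\beta v_{tt}=\eta(v_{xx}+\theta_x)-k_nLv,\qquad \zeta\theta_{tt}=\alpha\theta_{xx}-\eta(v_x+\theta)-k_tQ\theta. \tag{1}$$

The symmetric tridiagonal matrices $L,Q$ describe the adhesive:

$$v^TLv=\sum_{i<N}(v_i-v_{i+1})^2,\qquad \theta^TQ\theta=\sum_{i<N}(h_1\theta_i+h_2\theta_{i+1})^2.$$

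With $w_i=(v_i,\theta_i)$ and inputs $U_i\in\mathbb R^2$, the boundary conditions are

$$v_x(0)=\theta(0)-\xi_1v_t(0)-\xi_2v(0),\qquad \theta_x(0)=0,\qquad w_{i,x}(1)=U_i. \tag{2}$$

The anti-damping $\xi_1$ and anti-stiffness $\xi_2$ are real, and all other parameters are positive. Define the travel times

$$\ell_1=\sqrt{\beta/\eta},\qquad \ell_2=\sqrt{\zeta/\alpha},\qquad \ell=\max(\ell_1,\ell_2),\qquad T=\ell_1+\ell_2.$$

**Assumption 1.** $\ell_1\ne\ell_2$ and $|\xi_1|\ne\ell_1$.

Thus the waves travelling in each direction form two isotachic (equal-speed) blocks of size $N$. The condition $\xi_1\neq\ell_1$ is also assumed in [1].

The state of layer $i$ is $\mathbf w_i=(w_i,w_{i,t})\in\mathcal H=H^1\times L^2$, and $\|\mathbf w\|^2=\sum_i\|\mathbf w_i\|^2$. Let $\mathcal D\subset H^2\times H^1$ be the space of one-layer states satisfying the conditions at the tip $x=0$.

**Definition.** A *law of radius $d$* is a family, indexed by $N$, of feedbacks

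$$U_i=\sum_{|j-i|\le d}F^N_{ij}\mathbf w_j \tag{3}$$

with bounded linear maps $F^N_{ij}:H^1\times H^1\to\mathbb R^2$. We require $F^N_{ij}=F_{j-i}$ for $n_0<i\le N-n_0$, where $n_0$ and the $F_l$ do not depend on $N$. The law *achieves* $(\omega,M)$ if, for every $N$, the closed-loop operator on $\{\mathbf w\in\mathcal D^N:w_x(1)=U\}$ generates a $C_0$-semigroup with

$$\|\mathbf w(t)\|\le Me^{-\omega t}\|\mathbf w(0)\|.$$

The maps in (3) may contain point velocities and integrals of the whole state, as in [1]. Unless stated otherwise, constants $c,C>0$ do not depend on $N,d,\omega,M$ or the law.

## 3. Controller Design

### 3.1 Boundary control law and stability result

Put $w=(v,\theta)$, $c_j=1/\ell_j$, $\Sigma=\operatorname{diag}(c_1I_N,c_2I_N)$ and $Y=w_t+\Sigma w_x$. Multiply $k_n$ and $k_t$ by a parameter $\varepsilon\in\mathbb C$, so that the true plant has $\varepsilon=1$. We will construct bounded maps $\mathcal P,\mathcal K:\mathcal H^N\to\mathbb C^{2N}$, entire in $\varepsilon$, such that all solutions satisfy

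$$\tfrac{d}{dt}\mathcal P\mathbf w=Y(1)-\mathcal K\mathbf w. \tag{4}$$

Let $[\,\cdot\,]_d$ denote the Taylor polynomial of degree $d$ about $\varepsilon=0$, evaluated at $\varepsilon=1$. The control law is

$$U=\Sigma^{-1}\big([\mathcal K-2\omega\mathcal P]_d\,\mathbf w-w_t(1)\big). \tag{5}$$

**Theorem 1.** *Let Assumption 1 hold and $\delta>0$. For all large $\omega$ and $d=\lceil(\ell+\delta)\omega/\log\omega\rceil$, formula (5) is a law of radius $d$ that achieves $(\omega,\,C\omega e^{2\ell\omega})$.*

The proof is in Section 5.

### 3.2 Lower bounds for all local laws

**Theorem 2.** *Let Assumption 1 hold.*

*(a) For each $0<\tau<2T$ there is $c_\tau>0$ such that, for all large $\omega$, every law achieving $(\omega,e^{\tau\omega})$ has radius at least $c_\tau\,\omega/\log\omega$.*

*(b) For each $d$ there is $c_d>0$ such that, for all large $\omega$, every law of radius $d$ achieving $(\omega,M)$ has $M\ge\exp(e^{c_d\omega})$.*

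The proof is in Section 6. Hence, for $2\ell<\tau<2T$, the least radius that achieves $(\omega,e^{\tau\omega})$ has exact order $\omega/\log\omega$.

## 4. Controller Analysis

We use the cascade target of [3], and track the dependence of the kernels on $N$ and $\varepsilon$.

### 4.1 Target system

Write (1) as $w_{tt}=\Sigma^2w_{xx}+Gw_x-(V+\varepsilon W)w$, with $W=\operatorname{diag}(k_nL/\beta,k_tQ/\zeta)$. The $N\times N$ blocks of $G$ and $V$ are multiples of $I_N$, and the diagonal blocks of $G$ vanish. Set $Z=w_t-\Sigma w_x$, $q=(Y,Z,w)$ and $X=w(0)$. Using $w_t=-\Sigma w_x+Y$, we get

$$q_t=\mathbf Cq_x+\Lambda q,\qquad \mathbf C=\operatorname{diag}(\Sigma,-\Sigma,-\Sigma),\qquad q(0)=E_0X+E_1\dot X.$$

In Sections 4 and 5, subscripts on states and kernels denote blocks of size $N$. We have $\Lambda_{11}=\Lambda_{22}=0$. The $Y$-rows of $E_1$ are $\operatorname{diag}(B_1I_N,B_2I_N)$, with $B_1=1-c_1\xi_1\ne0$ and $B_2=1$.

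Let $\mathrm f,\mathrm s\in\{1,2\}$ index the fast and slow blocks. The target is

$$\sigma_{\mathrm f,t}=c_{\mathrm f}\sigma_{\mathrm f,x},\qquad \sigma_{\mathrm s,t}=c_{\mathrm s}\sigma_{\mathrm s,x}+H(x)\dot X_{\mathrm f},\qquad \sigma_j(0)=B_j\dot X_j. \tag{6}$$

### 4.2 Backstepping transformation

For $j=1,2$, let

$$\sigma_j(x)=Y_j(x)-\int_0^xK_j(x,y)q(y)\,dy-\Phi_j(x)X,$$

where $\Phi_j(0)$ is the $j$th block row of $E_0$. Let $\Lambda_j$ be the $j$th block row of $\Lambda$, and impose

$$\begin{gathered}c_j\partial_xK_j+\partial_yK_j\mathbf C=K_j\Lambda,\qquad K_j(x,x)(\mathbf C-c_j)=\Lambda_j,\\ c_j\Phi_j'=-K_j(x,0)\mathbf CE_0.\end{gathered} \tag{7}$$

Integration by parts gives $\sigma_{j,t}-c_j\sigma_{j,x}=H_j\dot X$, where $H_j=K_j(x,0)\mathbf CE_1-\Phi_j$. We obtain (6), with $H=H_{\mathrm{sf}}$, by adding

$$H_{jk}=0\quad\text{for }(j,k)\ne(\mathrm s,\mathrm f),\qquad K_{\mathrm{sf}}(1,y)=0. \tag{8}$$

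As in [3], the equations are understood along characteristics.

**Lemma 1.** *Equations (7)–(8) have a solution that is entire in $\varepsilon$ and bounded in operator norm by $Ce^{C\sqrt{|\varepsilon|}}$. Its coefficient of $\varepsilon^n$ couples only layers at distance at most $n$. The rows of this coefficient for the layers $n<i\le N-n$ are shifts of rows independent of $N$.*

*Proof.* Integrate each block along its characteristics. The $Z$- and $w$-blocks are traced backward in $x$ to the diagonal. The blocks $K_{11},K_{22},K_{\mathrm{fs}}$ are traced backward to the diagonal or to $y=0$. The block $K_{\mathrm{sf}}$ is traced forward to the diagonal or to $x=1$. Since $B_k\neq0$, (8) expresses the data on $y=0$ through $\Phi$ and the $Z$-blocks. For these we substitute their own integral equations.

Fix $c_{\mathrm s}/c_{\mathrm f}<\vartheta<1$. Along all these paths $x-\vartheta y$ decreases at a rate bounded below, which is the device of [3]. Use the supremum norm with weight $e^{-\rho(x-\vartheta y)}$ for $K$ and $e^{-\rho x}$ for $\Phi$. The integral operator then has norm at most $C(1+\|\Lambda\|+\|E_0\|)/\rho$.

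For $|\varepsilon|\le\varepsilon_0$, replace $w$ in $q$ by $\varkappa w$, with $\varkappa=1+\sqrt{\varepsilon_0}$. Then $\|\Lambda\|+\|E_0\|\le C\varkappa$, so $\rho=C\varkappa$ gives a contraction and the stated bound.

The successive approximations are polynomials in $\varepsilon$ and converge locally uniformly. Each block of their $n$th coefficient is a combination, independent of $N$, of products of $n$ factors $L$ or $Q$. Such products have the last two properties, and both pass to the limit. ∎

## 5. Stability and Analysis of the Closed Loop

### 5.1 A semi-explicit solution at the tip

By (6), $\sigma_{\mathrm f}(x,t)=B_{\mathrm f}\dot X_{\mathrm f}(t+\ell_{\mathrm f}x)$. Hence

$$X_{\mathrm f}(t+\varsigma)=X_{\mathrm f}(t)+\frac{\ell_{\mathrm f}}{B_{\mathrm f}}\int_0^{c_{\mathrm f}\varsigma}\sigma_{\mathrm f}(x,t)\,dx,\qquad 0\le\varsigma\le\ell_{\mathrm f}. \tag{9}$$

Put $\tilde H(\varsigma)=H(1-c_{\mathrm s}\varsigma)$ and define the predictor

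$$P_{\mathrm f}(t)=B_{\mathrm f}X_{\mathrm f}(t+\ell_{\mathrm f}),\qquad P_{\mathrm s}(t)=B_{\mathrm s}X_{\mathrm s}(t+\ell)-\int_{\ell_{\mathrm f}}^{\ell}\tilde H(\varsigma)X_{\mathrm f}(t+\varsigma)\,d\varsigma. \tag{10}$$

Integrating the slow equation along characteristics and then in $x$ gives

$$P_{\mathrm s}=B_{\mathrm s}X_{\mathrm s}+\ell\int_0^1\sigma_{\mathrm s}\,dx+\int_0^{\ell_{\mathrm f}}\tilde H(\varsigma)X_{\mathrm f}(t+\varsigma)\,d\varsigma-\Big(\int_0^\ell\tilde H\Big)X_{\mathrm f}.$$

We also have

$$\dot P_{\mathrm f}=\sigma_{\mathrm f}(1),\qquad \dot P_{\mathrm s}=\sigma_{\mathrm s}(1)+B_{\mathrm f}^{-1}\int_0^{\ell_{\mathrm f}}\tilde H(\varsigma)\sigma_{\mathrm f}(c_{\mathrm f}\varsigma)\,d\varsigma.$$

In view of (9), these formulas read $P=\mathcal P\mathbf w$ and $\dot P=Y(1)-\mathcal K\mathbf w$, which is (4). The maps $\mathcal P,\mathcal K$ are at most quadratic in the kernels, so they inherit the properties in Lemma 1. In particular, (5) is a law of radius $d$.

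Now let $\varepsilon=1$. By characteristics, the plant with input $Y(1)\in L^2_{\rm loc}$ is well posed, uniformly in $N$. It remains well posed when $Y(1)$ is a bounded feedback of $\mathbf w$. For every input we have

$$\|\mathbf w(t)\|\le\begin{cases}C\big(\|\mathbf w(0)\|+\|\dot P\|_{L^2(0,t)}\big),&t\le2\ell,\\ C\|P\|_{H^1(t-2\ell,t)},&t\ge2\ell.\end{cases} \tag{11}$$

The first line follows from (4) and Gronwall's lemma. For the second, continue the solution after time $t$ with $Y(1)=\mathcal K\mathbf w$, so that $P$ stays constant. The sideways energy estimate, with $x$ as evolution variable, gives $\|\mathbf w(t)\|\le C\|X\|_{H^1(t-\ell,t+\ell)}$. Then (10) bounds $X$ by $P$.

### 5.2 Proof of Theorem 1

By Cauchy's estimate on $|\varepsilon|=n^2$, the $n$th Taylor coefficients of $\mathcal P$ and $\mathcal K$ have norm at most $(C/n)^{2n}$. So, under (5),

$$\dot P=-2\omega P+\mathcal E\mathbf w,\qquad \|\mathcal E\|\le C\omega(C/d)^{2d}=e^{-(2\ell+2\delta+o(1))\omega}.$$

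Let $m(t)=\sup_{t'\le t}e^{\omega t'}\|\mathbf w(t')\|$. Variation of constants gives

$$|P(t)|+|\dot P(t)|\le Ce^{-\omega t}\big(\omega\|\mathbf w(0)\|+\|\mathcal E\|m(t)\big).$$

By (11), $m(t)\le Ce^{2\ell\omega}(\omega\|\mathbf w(0)\|+\|\mathcal E\|m(t))$. For large $\omega$ the last term is absorbed into the left side. ∎

## 6. Limits of Local Feedback for the *N*-layer Timoshenko Beam

Fix a law of radius $d$ achieving $(\omega,M)$, with $\omega$ large, and put $r=\omega-1$.

### 6.1 Rapid decay forces small reflection

Let $z=e^{i\varphi}$ and $\mu=\cos\varphi$. Let $A_z:\mathcal D\to\mathcal H$ be the one-layer operator obtained by replacing $L$ with $2-2\mu$ and $Q$ with $h_1^2+h_2^2+2h_1h_2\mu$. Put $\mathcal B_z\mathbf w=w_x(1)-\sum_lz^lF_l\mathbf w$.

No nonzero combination of the components of $w_x(1)$ is continuous on $\mathcal D$ for the $H^1\times H^1$ norm. Hence there is a linear map $\Gamma:\mathbb C^2\to\mathcal D$ with $F_l\Gamma=0$ for all $l$ and $\mathcal B_z\Gamma=I$. We claim that

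$$\|\mathbf u\|\le M\|(\lambda-A_z)\mathbf u\|\quad\text{if }\mathbf u\in\mathcal D,\ \mathcal B_z\mathbf u=0,\ \operatorname{Re}\lambda\ge-r. \tag{12}$$

Take $0\neq g\in C_c^\infty(0,1)$ and $\mathbf w_j=z^jg(j/N)\mathbf u+\Gamma y_j$. Suitable $y_j=O(1/N)$, vanishing near $j=1$ and $j=N$, put $\mathbf w$ in the closed-loop domain. The closed-loop resolvent has norm at most $M$. Apply this bound to $\mathbf w$, divide by $\sqrt N$ and let $N\to\infty$ to get (12).

Let $\Psi(\lambda)y\in\mathcal D$ be the solution of $(\lambda-A_z)\mathbf w=0$ with $w(0)=y$. The entire function $\Delta(\lambda)=\det\mathcal B_z\Psi(\lambda)$ has no zeros in $\operatorname{Re}\lambda\ge-r$, by (12). For $\mathbf u\in\mathcal D$, applying (12) to $\mathbf u-\Psi(\mathcal B_z\Psi)^{-1}\mathcal B_z\mathbf u$ gives, in this half-plane,

$$\|\Psi(\mathcal B_z\Psi)^{-1}\mathcal B_z\mathbf u\|\le CM(1+|\lambda|)\|\mathbf u\|_{\mathcal D}. \tag{13}$$

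The gains do not appear on the right side.

Next we pass to a basis of waves. Put $\gamma=\eta/\alpha$ and

$$a=\ell_1^2\lambda^2+\frac{k_n}{\eta}(2-2\mu),\qquad b=\ell_2^2\lambda^2+\gamma+\frac{k_t}{\alpha}(h_1^2+h_2^2+2h_1h_2\mu).$$

A wave $e^{\pm\lambda t+\kappa x}\phi$ exists when $s=\kappa^2$ satisfies

$$(s-a)(s-b)+\gamma s=0. \tag{14}$$

Let $\operatorname{Re}\lambda\ge0$ with $|\lambda|$ large. Since $\ell_1\ne\ell_2$, the roots are $s_1=a+O(1)$ and $s_2=b+O(1)$. Take $\kappa_j=\ell_j\lambda+O(1/\lambda)$ and

$$\phi_1=\Big(1,\frac{\gamma\kappa_1}{s_1-b}\Big),\qquad \phi_2=\Big(\frac{-\kappa_2}{s_2-a},1\Big),\qquad \mathbf e_j^\pm=e^{\kappa_j(x-1)}(\phi_j,\pm\lambda\phi_j).$$

To meet the tip conditions, add to $\mathbf e_j^\pm$ a combination of the waves with exponents $-\kappa_1,-\kappa_2$. The linear system to be solved has matrix $\lambda\operatorname{diag}(-\ell_1\pm\xi_1,-\ell_2)+O(1)$, which is invertible by Assumption 1. We obtain pairs of states

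$$\boldsymbol\psi^\pm=\Psi(\pm\lambda)J^\pm\operatorname{diag}(e^{-\kappa_j}),\qquad J^\pm=\operatorname{diag}\Big(\frac{2\ell_1}{\ell_1\mp\xi_1},2\Big)+O(1/\lambda),$$

with $\boldsymbol\psi^\pm-\mathbf e^\pm=O(|\lambda|^2e^{-c\operatorname{Re}\lambda})$ in $H^2\times H^1$. We have $\|\boldsymbol\psi^\pm\|_{\mathcal D}\le C|\lambda|^2$. For $\operatorname{Re}\lambda\ge r$, the values at $x=1$ show that $\|\boldsymbol\psi^\pm y\|\ge c|y|$.

Put $\chi^\pm=\mathcal B_z\boldsymbol\psi^\pm$, so that $|\det\chi^\pm|\asymp|\Delta(\pm\lambda)|e^{-T\operatorname{Re}\lambda}$. By (13),

$$|\chi^\pm(\lambda)^{-1}\mathcal B_z\mathbf u|\le CM|\lambda|\,\|\mathbf u\|_{\mathcal D}. \tag{15}$$

This holds on $\operatorname{Re}\lambda\ge r$ for the plus sign and on $\operatorname{Re}\lambda=r$ for the minus sign.

Finally, fix a real bounded projection $\Pi$ of $H^2\times H^1$ onto $\mathcal D$. Define the $2\times2$ matrices $\mathbf f^\pm(\lambda,z)=\mathcal B_z\Pi\mathbf e^\pm$.

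**Lemma 2.** *For each $\delta>0$ there is $C_\delta$ such that the following holds for $\omega\ge C_\delta$, $|z|=1$ and real $R,R'\ge C_\delta(\omega+\log M)$. The matrix $\mathbf f^+(R)$ is invertible, $\|\mathbf f^+(R')\|\le CM(R+R')^3\|\mathbf f^+(R)\|$, and $\mathbf r=\mathbf f^+(R)^{-1}\mathbf f^-(R)$ satisfies*

$$|\det\mathbf r|\le e^{-(2T-\delta)\omega},\qquad \|\mathbf r\|\le MR^3e^{-(2T-\delta)\omega}.$$

*Proof.* The wave basis, together with (13) and (15) for $\mathbf u=\Gamma y$, gives

$$\log|\Delta(\lambda)|\le T|\operatorname{Re}\lambda|+O(\log(2+|\lambda|)),\quad\text{with equality if }\operatorname{Re}\lambda\ge-r. \tag{16}$$

This implied constant depends on the law, but not on $z$. We use (16) only to justify the Phragmén–Lindelöf principle.

Let $\Delta^*(\lambda)=\overline{\Delta(\bar\lambda)}$ and $x_0\le r$. On $\operatorname{Re}\lambda\ge x_0$, the function $\Delta(-\lambda)/\Delta^*(\lambda-2x_0)$ is analytic and polynomially bounded. It has modulus one on the boundary. Therefore

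$$|\Delta(-\lambda)|\le|\Delta(\bar\lambda-2x_0)|,\qquad \operatorname{Re}\lambda\ge x_0. \tag{17}$$

For $\operatorname{Re}\lambda,\operatorname{Re}\lambda'\ge r$, (15) gives

$$\|\chi^+(\lambda)^{-1}\chi^\pm(\lambda')\|\le CM|\lambda||\lambda'|^2. \tag{18}$$

Taking determinants, the harmonic function $\log|\Delta|-T\operatorname{Re}\lambda$ has oscillation at most $C\log(MR)$ on $|\lambda-R|\le R/2$. The interior gradient estimate and (17) yield

$$\Big|\frac{\Delta(-R)}{\Delta(R)}\Big|\le\epsilon_R:=\Big|\frac{\Delta(R-2r)}{\Delta(R)}\Big|\le\exp\Big(-2Tr+\frac{Cr\log(MR)}R\Big). \tag{19}$$

Thus $\mathcal R=(\chi^+)^{-1}\chi^-$ satisfies $|\det\mathcal R(R)|\le C\epsilon_R$.

The function $\lambda^{-3}\mathcal R(\lambda)\Delta(\lambda)/\Delta^*(\lambda-2r)$ is analytic and polynomially bounded on $\operatorname{Re}\lambda\ge r$. Since $\mathcal R$ is $2\times2$, its norm on the boundary is at most

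$$C|\lambda|^{-3}\|\mathcal R\|/|\det\mathcal R|=C|\lambda|^{-3}\|\mathcal R^{-1}\|\le CM,$$

by (15) with the minus sign. Hence $\|\mathcal R(R)\|\le CMR^3\epsilon_R$.

By (15) again, $\chi^+(R)^{-1}(\mathbf f^\pm-\chi^\pm)(R)=O(MR^3e^{-cR})$. For $C_\delta$ large this error, even multiplied by $MR^3$, is below $e^{-3T\omega}$, and $\log(MR)/R$ is as small as we wish. The claims follow from (18), (19) and the two bounds on $\mathcal R(R)$. ∎

### 6.2 Proof of Theorem 2(a)

Since $\partial_\mu a<0<\partial_\mu b$, there are $\gamma_1,\dots,\gamma_4>0$ with

$$\lambda^2=\gamma_1a+\gamma_2b+\text{const},\qquad \mu=\gamma_3b-\gamma_4a+\text{const}. \tag{20}$$

Constants may now depend on $\tau$. Take $\delta=(2T-\tau)/3$, and let $R_0$ be a large constant multiple of $\omega$. Lemma 2 gives $\|\mathbf f^-\|\le e^{-\delta\omega}\|\mathbf f^+\|$ for real $\lambda$ with $|\lambda-R_0|\le2\omega$. Put

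$$\mathcal N(R)=\max_{\pi/3\le\varphi\le2\pi/3}\|\mathbf f^+(R,e^{i\varphi})\|,\qquad \mathcal N_*(R)=\max_{|R'-R|\le1}\mathcal N(R').$$

We claim that, for $|R-R_0|\le\omega$,

$$\mathcal N(R)^2\le\varrho\,\mathcal N_*(R)^2,\qquad \varrho=\omega^{C(d+1)}e^{-\delta\omega}. \tag{21}$$

Start at $(R,\mu_0)$ with $|\mu_0|\le1/2$, and vary $(\lambda,\mu)$ so that $s=s_1$ stays fixed. With $t=s-b$ as parameter, (14) becomes

$$a=s+\gamma s/t,\qquad b=s-t.$$

By (20), $\lambda^2$ and $\mu$ are real Laurent polynomials in $t$ of degree one. At the starting value $t_0$ we have $|t_0|\asymp s\asymp R^2$, so $da/dt=O(R^{-2})$ nearby. Hence there is an interval $I\ni t_0$, of length $\asymp1$, on which $|\mu|\le1/2$ and $|\lambda-R|\le1$. On $I'=[Cs,2Cs]$, with $C$ large, the Laurent polynomial $\lambda^2$ is at most $-1$.

Consider an entry of the first column of $\mathbf f^\pm$. Because $\kappa_1$ is fixed, its real part has the form $p(t)\pm\lambda q(t)$, where $p,q$ are real Laurent polynomials of degree at most $d+1$. The same holds for its imaginary part divided by $\sin\varphi$. In either case,

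$$|p^2-\lambda^2q^2|\le Ce^{-\delta\omega}\mathcal N_*(R)^2\quad\text{on }I.$$

By Chebyshev's growth inequality, the maxima on $I$ and $I'$ of a Laurent polynomial of degree $O(d+1)$ differ by a factor at most $R^{C(d+1)}$. Transfer the last bound to $I'$. There $p^2+q^2\le p^2-\lambda^2q^2$, so it bounds $p$ and $q$ separately. Transferring back to $t_0$ proves (21) for the first column. For the second column, fix $s=s_2$ and use $t=s-a$.

Iterate (21) $\lfloor\omega\rfloor$ times from $R_0$. Lemma 2 gives $\mathcal N(R)\le e^{C\omega}\mathcal N(R_0)$ throughout the range, so $1\le\varrho^{\lfloor\omega\rfloor}e^{C\omega}$. Thus $\varrho\ge e^{-C}$, which means $d+1\ge c\,\omega/\log\omega$. ∎

### 6.3 Proof of Theorem 2(b)

For large $M$, only the determinant in Lemma 2 is known to be small. We show that it cannot be very small on a whole grid of values of $(s_1,s_2)$.

*Step 1: independent square roots.* Fix an integer $m$. Let $\Omega$ be the convex open set of points $(S_1,\dots,S_m,S_1',\dots,S_m')\in\mathbb R^{2m}$ with

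$$\operatorname{sign}(\ell_1-\ell_2)(S_i-S_j')>c(|S_i|+|S_j'|)+C\quad\text{for all }i,j,$$

where $c$ is small and $C$ large. For $e=(i,j)$, define $a_e=S_i+O(1)$ and $b_e$ by

$$a_e+b_e=S_i+S_j'+\gamma,\qquad a_eb_e=S_iS_j'.$$

Then $S_i,S_j'$ are the roots of (14). Define $\lambda_e^2$ and $\mu_e$ by (20). These functions are algebraic and real analytic on $\Omega$. Together with the coordinates they generate a field $\mathbb K$ over $\mathbb R$.

We have $\lambda_e^2=\gamma_1S_i+\gamma_2S_j'+O(1)$, and the gradient of the remainder tends to zero as $|S_i|+|S'_j|\to\infty$. The hyperplanes $\gamma_1S_i+\gamma_2S_j'=0$ are distinct, and each meets the interior of the recession cone of $\Omega$. So for each $e$ there is a point of $\Omega$ where $\lambda_e^2$ has a simple zero and all the others are nonzero.

Comparing orders of vanishing at these points, no nonempty product of distinct $\lambda_e^2$ is a square in $\mathbb K$. By Kummer theory, the $2^{m^2}$ products $\lambda_{\mathcal I}=\prod_{e\in\mathcal I}\lambda_e$ are linearly independent over $\mathbb K$.

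We work in the connected open subset of $\Omega$ given by

$$S_i=s_1|_{\lambda=R,\,\mu=0}+x_i,\qquad S_j'=s_2|_{\lambda=R,\,\mu=0}+y_j,$$

with $R$ large and the offsets $x_i,y_j$ small. There $|\mu_e|<1/2$ and $|\lambda_e-R|\le1$. Choose $z_e$ on the unit circle with real part $\mu_e$.

*Step 2: a relation satisfied by every law.* Apply the $2d+1$ coefficients of $\mathcal B_z\Pi$ to $e^{\kappa(x-1)}$ times each of the four coordinate vectors. Do this for the $2m$ values $\kappa=\sqrt{S_i},\sqrt{S'_j}$, absorbing the factor $\kappa$ that appears in $\phi_1$ or $\phi_2$. This gives a vector $u\in\mathbb R^n$, with $n=16(2d+1)m$, and

$$D_e^\pm:=|\det\mathbf f^\pm(\lambda_e,z_e)|^2=E_e(u)\pm\lambda_eO_e(u).$$

Here $E_e,O_e$ are quartic forms with coefficients in $\mathbb K$, and they do not depend on the law.

Forms of degree $4m^2$ in $n$ variables span a space of dimension at most $(4m^2+1)^n$. Choose $m=m(d)$ so that this is less than $2^{m^2}$. Then there are $\nu_{\mathcal I}\in\mathbb K$, not all zero, with

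$$\sum_{\mathcal I}\nu_{\mathcal I}\prod_{e\in\mathcal I}O_e\prod_{e\notin\mathcal I}E_e=0$$

identically in $u$. Clearing denominators makes the $\nu_{\mathcal I}$ analytic. Put $\rho_e=D_e^-/D_e^+$. Dividing by $\prod_e(D_e^+/2)$ gives

$$\sum_{\mathcal I}\frac{\nu_{\mathcal I}}{\lambda_{\mathcal I}}\prod_{e\in\mathcal I}(1-\rho_e)\prod_{e\notin\mathcal I}(1+\rho_e)=0. \tag{22}$$

*Step 3: conclusion.* By Step 1, $\Theta=\sum\nu_{\mathcal I}/\lambda_{\mathcal I}$ is not identically zero. Fix offsets for which it is a nonzero function of $R$. Algebraic functions of one variable behave like powers at infinity, so $|\Theta|\ge R^{-C_d}\sum|\nu_{\mathcal I}|>0$ for all large $R$. All these choices are independent of the law.

Take $R=C(\omega+\log M)$. Lemma 2 with $\delta=T$ gives $\rho_e\le e^{-2T\omega}$. Then (22) implies $|\Theta|\le C_de^{-2T\omega}\sum|\nu_{\mathcal I}|$. Hence $\omega\le C_d\log(\omega+\log M)$, which proves (b). ∎

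## 7. An Example: Layers without Rotation

Dropping the rotations and the anti-stiffness leaves a single isotachic block,

$$v_{tt}=v_{xx}-kLv,\qquad v_x(0)=-\xi v_t(0),\qquad v_x(1)=U, \tag{23}$$

with $k>0$ and $|\xi|\ne1$. Laws are defined as in Section 2, with scalar inputs.

**Theorem 3.** *Consider (23).*

*(a) Let $\xi=0$. For all large $\omega$, a law of radius zero achieves $(\omega,M)$ with $\log\log M\le\omega+C\log\omega$. For fixed $d$ and $\omega\to\infty$, every law of radius $d$ achieving $(\omega,M)$ has $\log\log M\ge(1-o(1))\,\omega/(2d+1)$.*

*(b) Let $\xi\ne0$. The supremum of the rates achieved at radius $d$, with any finite $M$, is finite. For large $d$ it lies between $c\,d\log d$ and $C\,d\log d$.*

Sections 4 and 5 and formulas (16)–(19) apply with one speed and $\ell=T=1$. Put $\nu=k(2-z-1/z)\in[0,4k]$ and $\kappa^2=\lambda^2+\nu$. The displacement in $\Psi$ is $\cosh\kappa x-\xi\lambda\kappa^{-1}\sinh\kappa x$.

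The product of the functions $\Delta$ for $z$ and $1/z$ is symmetric in $z$ and $1/z$. Eliminating $\nu=\kappa^2-\lambda^2$, we write it as $D(\kappa^2,\lambda)$. This is a real entire function of $\kappa^2$ and a polynomial in $\lambda$. Its degree is at most $n=4d+4$, and at most $4d+2$ if $\xi=0$.

### 7.1 Proof of Theorem 3(a)

*Lower bound.* Fix $\delta>0$ and $\kappa=C_\delta(\omega+\log M)$. As $\nu$ varies, $\lambda=\sqrt{\kappa^2-\nu}$ covers an interval of length at least $c/\kappa$. On it, (19) gives $|D(\kappa^2,\lambda)/D(\kappa^2,-\lambda)|\ge e^{2(2-\delta)\omega}$.

For any $\rho\in\mathbb C$, the mean of $\log|(\lambda-\rho)/(\lambda+\rho)|$ on this interval is at most $2\log\kappa+C$. Indeed, the ratio is at most $3$ if $|\rho|\ge2\kappa$, and otherwise its numerator is at most $3\kappa$. Summing over the roots of $D(\kappa^2,\cdot)$ gives

$$2(2-\delta)\omega\le(4d+2)(2\log\kappa+C).$$

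Since $\delta$ is arbitrary, the lower bound follows.

*Construction.* Let $p=\omega+2$, $J=\lceil pe^p\rceil$ and

$$g(\kappa)=\frac{(\kappa+J^2)^{2J+2}\sinh(\kappa+p)}{\prod_{|j|\le J}(\kappa+p-i\pi j)}=g_0(\kappa^2)+\kappa g_1(\kappa^2).$$

This is a real entire function of exponential type one. Its rational factor is $\kappa+c_0+O(1/\kappa)$. By the Paley–Wiener theorem there are real $k_0,k_1\in L^2(0,1)$ such that

$$\mathcal Bv=\cosh p\;v_x(1)+\sinh p\,\big(v_t(1)+c_0v(1)\big)+\int_0^1(k_0v+k_1v_t)\,dx$$

maps $e^{\lambda t}\cosh\kappa x$ to $e^{\lambda t}\Delta(\lambda)$, where now

$$\Delta=g_0+\lambda g_1=\frac{\kappa+\lambda}{2\kappa}g(\kappa)+\frac{\kappa-\lambda}{2\kappa}g(-\kappa). \tag{24}$$

The norms of $c_0,k_0,k_1$ are at most $J^{CJ}$. We impose $\mathcal Bv_i=0$ in each layer. This is a boundary damper plus a bounded feedback, so the closed loop is well posed. After diagonalizing $kL$, it suffices to treat each $\nu\in[0,4k]$.

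Compare $|g(-\kappa)|=|g(-\bar\kappa)|$ with $|g(\kappa)|$ zero by zero, using the product formula for $\sinh$. The ratio is at most $1$ for $\operatorname{Re}\kappa\ge0$. For $1-p\le\operatorname{Re}\kappa\le0$, the zeros at $-J^2$ contribute at most $e^{Cp/J}$. The others contribute at most $e^{Cp^2/J}$ if $|\operatorname{Im}\kappa|\le J$. In any case they contribute at most the ratio for the full $\sinh$, which is at most $Ce^{2p}\le CJ^2/p^2$. So

$$|g(-\kappa)|\le(2+C|\kappa|^2/p^2)\,|g(\kappa)|,\qquad \operatorname{Re}\kappa\ge1-p.$$

For $\operatorname{Re}\lambda\ge-\omega$ and $|\lambda|\ge C$, take $\kappa=\lambda+O(1/\lambda)$. Then $|\kappa-\lambda|/|\kappa+\lambda|=O(|\kappa|^{-2})$, so the second term of (24) is at most half the first. On bounded sets $g'/g=O(p/J)$, so $\Delta=g(0)(1+o(1))$ there. Since $|\kappa+J^2|\ge|\kappa+p-i\pi j|/2$ for $|j|\le J$, we obtain

$$|\Delta(\lambda)|\ge c\,4^{-J}(1+|\lambda|),\qquad \operatorname{Re}\lambda\ge-\omega.$$

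Let $v$ be a closed-loop solution with initial norm one. Take the uncontrolled solution with the same initial state, cut off its tip trace between $t=1$ and $t=2$, and solve sideways. This gives a solution $v^0$ with the same initial state that vanishes for $t\ge3$. The function $e=\mathcal Bv^0$ has $L^2$ norm at most $J^{CJ}$.

The tip trace $y$ of $v-v^0$ has Laplace transform $-\hat e/\Delta$. By the Paley–Wiener theorem, $\|e^{\omega t}y\|_{H^1(0,\infty)}\le J^{CJ}$. The sideways estimate gives $M\le J^{CJ}$, as required. ∎

The same law works, with the same bound, for any symmetric coupling matrix with spectrum in $[0,4k]$. It therefore tolerates any number of uniformly weakened or fully failed interfaces.

### 7.2 Proof of Theorem 3(b)

Sections 4 and 5 give the rate $c\,d\log d$. For the upper bound, suppose a law achieves a large rate $\omega=r+1$.

Let $\langle\cdot\rangle$ denote the mean over $\nu\in[0,4k]$, and let $\lambda(\nu)$ be any measurable branch of $\sqrt{\kappa^2-\nu}$. For all $\kappa,\lambda'\in\mathbb C$,

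$$\log|D(\kappa^2,\lambda')|\le\big\langle\log|D(\kappa^2,\lambda(\nu))|\big\rangle+Cn\log(2+|\kappa|+|\lambda'|). \tag{25}$$

This is checked one root $\rho$ at a time. Roots with $|\rho|\ge C(1+|\kappa|+|\lambda'|)$ contribute $O(1)$. For the others, use $|\lambda-\rho|\ge|\kappa^2-\rho^2-\nu|/(|\lambda|+|\rho|)$.

The functions $g_\nu(\lambda)=\log|D(\lambda^2+\nu,\lambda)|$ are harmonic for $\operatorname{Re}\lambda\ge-r$. Since $|\operatorname{Re}\lambda(\nu)|\le|\operatorname{Re}\kappa|$, the function

$$u_0(\kappa)=\tfrac12\big\langle g_\nu(\lambda(\nu))+g_\nu(-\lambda(\nu))\big\rangle$$

is harmonic for $|\operatorname{Re}\kappa|\le r$. With the branch $\operatorname{Re}\lambda(\nu)>0$, the function $u(\kappa)=\langle g_\nu(\lambda(\nu))\rangle$ is harmonic for $\operatorname{Re}\kappa\ge1+2\sqrt k$. By (16), $u=2\operatorname{Re}\kappa+O(\log(2+|\kappa|))$.

Now use $\xi\ne0$. For $\lambda=\kappa/\xi$ the displacement in $\Psi$ is $e^{-\kappa x}$. Hence $E(\kappa)=D(\kappa^2,\kappa/\xi)$ is polynomially bounded for $\operatorname{Re}\kappa\ge0$. The subharmonic function

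$$\log|E|-u+2\operatorname{Re}\kappa-Cn\log|\kappa+2|$$

thus grows at most logarithmically. By (25) it is nonpositive on $\operatorname{Re}\kappa=1+2\sqrt k$, hence also to the right of this line.

Consider the square $|\operatorname{Re}\kappa|,|\operatorname{Im}\kappa|\le r$. By (25), $\log|E|-u_0\le Cn\log r$ on the square, and $u\le u_0+Cn\log r$ on its right side. So $\log|E|-u_0\le Cn\log r-2r$ on that side. Harmonic measure gives

$$\log|E(\kappa)|-u_0(\kappa)\le Cn\log r-cr,\qquad |\kappa|\le r/2. \tag{26}$$

Let $o_\nu$ be the oscillation of $g_\nu$ on $|\lambda|\le r/2$. The points $\lambda_\nu=\sqrt{\nu/(\xi^2-1)}$ are bounded, and $\log|E(\xi\lambda_\nu)|=g_\nu(\lambda_\nu)$. Averaging (26) over $\kappa=\xi\lambda_\nu$ yields

$$cr\le Cn\log r+2\langle o_\nu\rangle.$$

By (17), $g_\nu$ is nondecreasing along horizontal lines in $\operatorname{Re}\lambda\ge-r$. So the logarithmic derivative of $D(\lambda^2+\nu,\lambda)$ has nonnegative real part there, and it is real at $0$. By Harnack's inequality, its modulus and its real part on $|\lambda|\le r/2$ are both comparable to its value at $0$. Therefore

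$$o_\nu\le C\big(g_\nu(\lambda)-g_\nu(-\lambda)\big)\quad\text{at }\lambda=\sqrt{r^2/4-\nu}.$$

Now (25) with $\kappa=r/2$ gives $\langle o_\nu\rangle\le Cn\log r$. Hence $r\le Cn\log r$, that is, $\omega\le C(d+1)\log(d+2)$. ∎

## 8. Concluding Remarks

For repeated Timoshenko layers satisfying Assumption 1, the number of layers that an actuator must read is governed by the decay rate and does not grow with $N$. Truncated block backstepping attains the optimal order $\omega/\log\omega$ for overshoots $e^{\tau\omega}$ with $2\ell<\tau<2T$.

Two questions remain open for the full model. We do not know whether this order is still necessary when $\tau\ge2T$. Nor do we know whether anti-damping rules out large rates at a fixed radius altogether, as it does for (23). The lower bounds do not cover dynamic controllers or laws that vary among the interior layers.
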